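# Public and Private Signals for Stable Team Formation among Self-Aware Agents

Claude

*Autonomous unpublished manuscript*

We study Bayesian persuasion for team formation when every agent knows her own ability. Hssaine and Banerjee showed that no signaling scheme improves on silence in this setting if every type of every agent must weakly gain from it. We ask what the principal can do when she does not need this consent, and need only recommend teams that are stable under the agents' posterior beliefs. Abilities are independent and binary, and utilities are strictly concave, so her goal is to mix high and low types.

For $n$ agents in teams of two, the answer depends on who hears the signal. Public signals add $O(\sqrt n)$ mixed teams in expectation, whatever the priors. When each agent is high with the same fixed probability $p\in(0,1)$, the best public scheme adds $\Theta(n^{1/3})$. Under the same prior, if signals and partners are communicated privately, the optimal expected number of mixed teams is $n(1-p)\min\{1,\ln\frac1{1-p}\}+O(\sqrt n)$. This is a linear gain, and it is asymptotically first-best exactly when $p\ge 1-1/e$. Asymptotically, at least 92% of this number remains attainable if the matching must be published. For teams of size $a\ge3$ that must be stable against replacing one member, a public signal already attains the first best with high probability when $p<1-2/a$.

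## 1 Introduction

An instructor has graded a placement test and wants her strong students to work with her weak ones. Each student knows how well she did and wants a strong partner. The instructor may say what she likes about the scores and may suggest pairs, but she cannot stop two students from leaving their partners for each other. How many mixed pairs can she keep together?

Hssaine and Banerjee [9] introduced this model, and their answer for such *self-aware* students is negative: the instructor cannot beat saying nothing. Their principal faces two constraints. The teams must be *stable*, and the scheme must be *Pareto improving*, so that every agent would agree to it after learning her own type. The impossibility proof uses only the second constraint. More mixed teams mean worse partners for high types, who therefore withhold their consent.

An instructor, however, rarely needs consent to make an announcement, whereas she can never ignore stability. It is therefore natural to ask whether stability is an obstacle by itself. We show that it is, up to a lower-order term that we determine, as long as signals are public and teams have two members. The obstacle can disappear when either restriction is lifted.

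### 1.1 Overview of Model and Results

We keep the primitives of [9]. There are $n$ agents with independent binary types, divided into $K$ clusters according to their priors. The principal observes all types and commits to a signaling scheme. We drop the Pareto constraint. For two-member teams and strictly concave utilities, welfare is an increasing affine function of the number of mixed teams.

Our results are as follows.

1. With *public* signals, the gain over silence is at most $4\sqrt n+2$ mixed teams, and the order $\sqrt n$ is attained by suitable priors. For fixed priors in $(0,1)$ and clusters of size at least $\sqrt n$, the optimal gain is $\Theta(n^{1/3})$ (Theorem 1 and Corollary 1).
2. With *private* signals and a single cluster with fixed prior $p\in(0,1)$:
   - (i) If each agent is told only her own partner, together with her signal, the optimum is $n(1-p)\min\{1,\ln\frac1{1-p}\}$ up to $O(1)$, or up to $O(\sqrt n)$ at $p=1-1/e$ (Theorem 2).
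   - (ii) If the whole matching is posted, the principal still obtains $n(1-p)\min\{1,\frac{2p}{2-p}\}-O(\sqrt n)$, which is asymptotically first-best for $p\ge2/3$ (Theorem 3).
3. For teams of size $a\ge3$ and a single cluster with $p<1-2/a$, a public signal makes the first-best teams group stable in the sense of [9], with probability $1-e^{-\Omega(n)}$ (Theorem 4).

For example, take a large class with $p=1/2$. Half of the pairs are mixed under silence, and no public announcement raises this limiting share. Private messages raise it to $\ln 2\approx 0.693$ and no further. A share of $2/3$ is attainable even if everyone sees the list of teams.

### 1.2 Related work

Bayesian persuasion originates with Kamenica and Gentzkow [10]. Private signals to several receivers are studied in [1, 2], and Dughmi and Xu [7] show that they can far outperform public ones when there are no externalities. Ostrovsky and Schwarz [13] study disclosure by schools in a matching market.

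The closest work is [9], whose Theorem 4 is the impossibility result described above. That paper considers only public signals. Shaki, Gan and Kraus [14] subsequently studied public and private persuasion for general bipartite stable matching. They give algorithms and hardness results when there are few preference types or few states. Our posted schemes follow their definition of private persuasion. We instead determine the value of persuasion in a specific model with $2^n$ states. Eichhorn, Banerjee and Kempe [8] also pair agents with binary types, but their principal learns the types over time and assigns the teams herself.

A separate literature defines stability under incomplete information, with attention to what agents infer from blocking or its absence [3, 5, 12]. We use the simpler notion of [9, 14], in which agents compare partners using their posteriors. Whether agents see the whole matching is known to matter for stability [4]. Nested private announcements, resembling the lists in Section 4.1, are used by Dimitrov and Majumdar [6] to deter misreporting in an assortative mechanism.

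Our upper bounds build on two classical facts. Many random variables cannot all be strongly negatively correlated, and the scores of a tournament satisfy Landau's inequalities [11]. To our knowledge, the value of signaling to self-aware agents under stability alone has not been determined before.

## 2 Preliminaries

### 2.1 Basic Setup

Until Section 5, teams have two members. Cluster $k$ contains an even number $n_k$ of agents. Each has type $\theta_i=1$ (*high*) with probability $p_k$ and type $0$ (*low*) otherwise, independently. The priors $p_k$ are distinct, and $p(i)$ denotes the prior of agent $i$. We write $h$ and $\ell=n-h$ for the realized numbers of high and low agents.

In a perfect matching $m$, agent $i$ receives $u(\theta_i,\theta_{m(i)})$. The function $u$ is symmetric and strictly increasing. It is also *strictly concave*, meaning that $\Delta=2u(1,0)-u(1,1)-u(0,0)>0$. If $m_{10}$ is the number of mixed teams, the sum of utilities equals
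$$h\,u(1,1)+\ell\,u(0,0)+\Delta\, m_{10}.$$
The principal therefore maximizes $\mathbb E[m_{10}]$, and a *first-best* matching has $m_{10}=\min\{h,\ell\}$.

**Information disclosure.** A *scheme* is a randomized map from $\theta$ to a matching $m$ and signals $\sigma_1,\dots,\sigma_n$ from a finite set. The information $\mathcal F_i$ of agent $i$ consists of $\theta_i$, $\sigma_i$ and $m(i)$. We distinguish three nested classes.

- A *private* scheme is an arbitrary scheme.
- In a *posted* scheme, every signal includes the whole matching.
- A *public* scheme is a posted scheme in which all signals equal a common $\sigma$.

### 2.2 Solution Concept

Agent $i$ *prefers* $j\ne i$ if, given $\mathcal F_i$, she expects strictly more utility with $j$ than with $m(i)$. Since she knows $\theta_i$, this holds exactly when
$$\mathbb E[\theta_j\mid\mathcal F_i]>x_i,\qquad\text{where } x_i=\mathbb E[\theta_{m(i)}\mid\mathcal F_i].$$

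**Definition 1.** A scheme is *stable* if, with probability one, no two agents prefer each other.

As in [9], indifferent agents follow the principal. *Full revelation*, which announces $\theta$ and pairs high agents together as far as possible, is stable. It is also first-best when $\Delta\le0$, which is why only concave utilities are of interest here.

### 2.3 The Principal's Problem

Let $OPT_{\rm pub}\le OPT_{\rm post}\le OPT_{\rm priv}$ be the suprema of $\mathbb E[m_{10}]$ over stable schemes in the three classes. Without information, agents pair up within their clusters, which yields
$$V_\emptyset=\sum_k n_kp_k(1-p_k).$$
The Pareto constraint of [9] requires $\mathbb E[\theta_{m(i)}\mid\theta_i=1]\ge p(i)$, and summing over agents gives $\mathbb E[m_{10}]\le V_\emptyset$. We do not impose it.

## 3 Public Signals

Our first result shows that stability alone nearly reproduces the impossibility, and measures what is left.

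**Theorem 1.**

(i) *For all priors and cluster sizes,*
$$OPT_{\rm pub}-V_\emptyset\le\min\Big\{24\sum_k n_k^{1/3},\ 4\sqrt n+2\Big\}.$$

(ii) *Fix $\varepsilon\in(0,1/2)$ and let $n$ be sufficiently large in terms of $\varepsilon$. Suppose that $p_k\in[\varepsilon,1-\varepsilon]$ and $n_k\ge\sqrt n$ for all $k$, and that the intervals $[p_k-2n_k^{-1/3},\,p_k+2n_k^{-1/3}]$ are disjoint. Then*
$$OPT_{\rm pub}-V_\emptyset\ge\frac14\sum_k\big(p_k(1-p_k)\big)^{4/3}n_k^{1/3}.$$

We outline the argument here. The full proof is in Appendix A.

*Proof outline.* Extra mixed teams require partners' types to be negatively correlated. Stability requires two agents from different teams to be jointly high no more often than the members of one of those teams are. Negative correlation must therefore extend to all agents with similar prospects, and a large group can sustain very little of it. Each such group gains only $O(1)$ mixed teams.

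The principal can create many groups, but she must give them different shares of high agents to keep them apart. Our *Ladder* scheme does so.

**Example 1.** Suppose six of twelve agents are high, so that random matching gives $36/11$ mixed teams on average. The principal announces three sections of four agents, containing three, two and one high agents, and pairs at random within each. A high agent in the top section has a high partner with probability $2/3$, which beats the $1/2$ available one section down. In the middle section, $1/3$ beats $1/4$. The matching is stable and gives $10/3>36/11$ mixed teams. Three sections with two high agents each would give $4$, but high agents from different sections would block.

In a single cluster, $J$ sections gain order $J$ mixed teams. Their shares must be spaced order $J/n$ apart, and so cover a range of order $J^2/n$. This sorting costs order $n(J^2/n)^2$ mixed teams. The two effects balance when $J$ is of order $n^{1/3}$. ∎

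**Corollary 1.** *For fixed distinct priors in $(0,1)$ and clusters of size at least $\sqrt n$, we have $OPT_{\rm pub}-V_\emptyset=\Theta(n^{1/3})$. The supremum of $OPT_{\rm pub}-V_\emptyset$ over all instances with $n$ agents is $\Theta(\sqrt n)$.*

*Proof.* Only the last lower bound needs an argument. Take $K=\lfloor(n/1000)^{1/4}\rfloor$ clusters of even sizes at least $1000K^3$, with $p_k=\frac14+\frac{k}{2K}$. The intervals in Theorem 1(ii) have radius at most $1/(5K)$, so they are disjoint, and $\sum_kn_k^{1/3}\ge10K^2=\Omega(\sqrt n)$. ∎

In [9], stability is encoded by an announced ranking in which nobody prefers an agent ranked below her partner. This condition implies Definition 1, and the Ladder satisfies it. Theorem 1 therefore also holds for the linear program of [9, Section 4] with its participation constraints removed.

## 4 Private Signals

With private signals, two high agents can be kept apart by hiding just one of them from the other. Except in Corollary 2, this section concerns a single cluster with a fixed prior $p\in(0,1)$. Implied constants may depend on $p$.

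### 4.1 The optimal scheme

**Theorem 2.** *For a single cluster with fixed prior $p\in(0,1)$, $p\neq 1-1/e$,*
$$OPT_{\rm priv}=n(1-p)\min\Big\{1,\ \ln\frac1{1-p}\Big\}+O(1).$$
*At $p=1-1/e$, the formula holds with error $O(\sqrt n)$. For $p>1-1/e$, a stable private scheme produces a first-best matching with probability $1-e^{-\Omega(n)}$.*

Since $p<\ln\frac1{1-p}<\frac p{1-p}$, the gain over silence is linear for every $p$. The loss relative to the first best is linear exactly when $p<1-1/e$.

The value is attained by the following scheme.

**The Priority scheme.** If $\ell=0$, use full revelation. Otherwise form one team per round until all high agents are matched. All selections of agents are uniform among the unmatched agents of the required type. In a round that starts with $r$ unmatched high agents:

- If some low agent is unmatched, pair two high agents with probability $\alpha(r)=\frac{r-1}{r-1+2\ell}$, and otherwise pair a high agent with a low one. Here $\ell$ is always the *initial* number of low agents.
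- If no low agent is unmatched, then $r$ is even. Pair two high agents.

Finally, pair the remaining low agents uniformly at random. A high agent is told $h$ and her *list*, which is the set of high agents matched in earlier rounds. A low agent is told the type of everyone except her partner.

**Example 2.** Let $h=\ell=2$. The high agents are paired together with probability $1/5$. A high agent with an empty list has a high partner with probability $1/3$, so she is indifferent among the other three agents. A high agent with a nonempty list wants the agent named on it, but that agent does not want her. There are $8/5$ mixed teams on average, against $4/3$ under random matching.

The proof of Theorem 2 is in Appendix B.

*Proof outline.* The probability $\alpha(r)$ makes a high agent's partner look at least as good as anyone off her list. Hence high agents prefer only agents matched before them, and no pair blocks.

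Conversely, take any stable scheme. Of any two high agents, one does not prefer the other, which defines a tournament. An agent who passes over $d$ high agents must be unable to pick them out from among at most $\ell$ low ones. Roughly speaking, her partner can then be low with probability at most $\ell/(\ell+d)$. This is convex in $d$, so the best tournament is the transitive one, and it gives $\sum_{d<h}\ell/(\ell+d)\approx\ell\ln(n/\ell)$. ∎

**Remark.** Under Priority, an agent $i$ who does not prefer $j\neq m(i)$ still does not after learning that $j$ prefers her. To see this, note that any two low agents are paired with positive probability. So a low agent is never sure of a high partner, and prefers every high agent other than her partner. If $i$ is low, she must therefore already know that $j$ is low. If $i$ is high, then outside the event that $j$ prefers $i$ we have $\theta_j=1\ge\theta_{m(i)}$. Conditioning on that event thus preserves $\mathbb E[\theta_j-\theta_{m(i)}\mid\mathcal F_i]\le0$.

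### 4.2 Posting the teams

The analysis of Priority assumes that an agent does not see who is matched to the people on her list. A different scheme allows the whole matching to be published.

**Theorem 3.** *For a single cluster with fixed prior $p\in(0,1)$,*
$$OPT_{\rm post}\ge n(1-p)\min\Big\{1,\ \frac{2p}{2-p}\Big\}-O(\sqrt n).$$
*In particular, $\liminf_n OPT_{\rm post}/OPT_{\rm priv}\ge2\tanh\frac12>0.92$, and posted schemes are asymptotically first-best for $p\ge2/3$.*

The proof is in Appendix C.

*Proof outline.* We replace the transitive tournament by a nearly regular one. Each high agent, with at most one exception, is shown about half of the high agents, including exactly one member of every other all-high team. Her own team then looks like any other team in which she knows of one high member. We create just enough all-high teams that the agents in the remaining teams look no better than her partner. ∎

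**Corollary 2.** *For any number of clusters, if the lowest prior is a fixed $p\in(0,1)$ and its cluster has size $\Omega(n)$, then $OPT_{\rm post}-V_\emptyset=\Omega(n)$.*

*Proof.* Run the scheme of Theorem 3 in the lowest cluster. Pair the other agents at random within their clusters, and tell them only the matching. By symmetry, their posterior mean for each other agent equals its prior. None of them prefers an agent in the same or a lower cluster, so none is in a blocking pair. The claim follows from $\min\{1,\frac{2p}{2-p}\}>p$. ∎

## 5 Teams of arbitrary size

Now let teams have size $a\ge3$, where $a$ divides $n$. Each member of a team with $c$ high agents receives $u(c)$, with $u$ strictly increasing and strictly concave. Following [9, Section 5], teams are *group stable* if no replacement of one member by an outsider is strictly preferred by the outsider and by all $a-1$ members who stay. Each agent evaluates the replacement using her own information.

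**Theorem 4.** *For $a\ge3$ and a single cluster with $p<1-2/a$, there is a group stable public scheme that produces first-best teams with probability at least $1-\exp(-2n(1-2/a-p)^2)$.*

*Proof.* Write $h_t$ for the number of high agents in team $t$. By concavity, the first-best partitions are the *balanced* ones, in which these numbers differ by at most one.

If $h\le(1-2/a)n$, announce $h$ and a uniformly random balanced partition. Every team contains at least two low agents. So when $i$ is replaced by an outsider $j$, some low agent stays. We show that she does not gain.

Let $X$ be the number of high agents in her team, and let $\mu$ be its mean given her information. By symmetry, $\mu=\sum_th_t(a-h_t)/\ell$. Balanced partitions maximize this sum, so it is at least its average $h\ell(a-1)/(n-1)$ over all partitions. Each teammate is thus high with probability $\mu/(a-1)\ge h/(n-1)$, and consequently each outsider is high with probability at most $h/(n-1)$. Hence $X'=X-\theta_i+\theta_j$ has mean at most $\mu$.

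Let $\bar u$ be the piecewise linear extension of $u$. Since $X$ is supported on two consecutive integers, her expectations satisfy
$$\mathbb E[u(X')]\le\bar u(\mathbb E[X'])\le\bar u(\mu)=\mathbb E[u(X)].$$

If $h>(1-2/a)n$, reveal $\theta$ and sort the agents so that at most one team contains both types. Replacing $i\in t$ by $j\in t'$ benefits all concerned only if $\theta_i=0$, $\theta_j=1$ and $h_t\ge h_{t'}$. Both teams would then contain both types, so there is no such replacement. Hoeffding's inequality bounds the probability of this second case. ∎

## 6 Discussion

The two constraints of [9] have nearly the same force for pairs who hear a common signal, but can differ by a linear amount otherwise. Our schemes violate the Pareto constraint because high types lose from them. With a single cluster, however, they treat agents symmetrically, so whenever they raise welfare, every agent gains before learning her type.

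Several questions remain open. We have not determined the leading constant in the $n^{1/3}$ law, the exact posted optimum for $p<2/3$, or the private optimum with several clusters. Our constructions also rely on the solution concept: the principal selects the stable matching, indifferent agents stay, and agents do not exchange information before blocking. The remark in Section 4.1 covers the inference drawn from a single offer, but not richer negotiation. Similarly, Theorem 4 concerns the replacement of one member, and not the formation of an entirely new team.

## A Proof of Theorem 1

### A.1 Upper bound

Fix a stable public scheme. For each signal $\sigma$ of positive probability, define
$$q_i=\mathbb E[\theta_i\mid\sigma],\qquad v_i=\sqrt{\mathbb E[\theta_i\theta_{m(i)}\mid\sigma]}.$$

**Lemma 1.** *If $v_i\le\beta$ for every agent $i$ in a set $S$, then $\sum_{i\in S}(q_i-\beta)\le1$.*

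*Proof.* We first claim that $\mathbb E[\theta_i\theta_j\mid\sigma]\le\max\{v_i^2,v_j^2\}$ for $i\ne j$. Otherwise both agents are high with positive probability. On that event,
$$\mathbb E[\theta_j\mid\mathcal F_i]=\frac{\mathbb E[\theta_i\theta_j\mid\sigma]}{q_i}>\frac{v_i^2}{q_i}=x_i,$$
and symmetrically for $j$, contradicting stability.

Let $Q=\sum_{i\in S}q_i$. The claim gives
$$Q^2\le\mathbb E\Big[\Big(\sum_{i\in S}\theta_i\Big)^2\,\Big|\,\sigma\Big]\le Q+\beta^2|S|^2.$$
So either $Q\le1$, or $(Q-1)^2\le Q(Q-1)\le\beta^2|S|^2$. In both cases $Q\le1+\beta|S|$. ∎

Counting mixed teams by their high members gives $\mathbb E[m_{10}]=\sum_i(p(i)-\mathbb E[v_i^2])$. Since $\mathbb E[q_i]=p(i)$,
$$\mathbb E[m_{10}]-V_\emptyset=\sum_i\big(p(i)^2-\mathbb E[v_i^2]\big)=\mathbb E\sum_i\Big[2p(i)(q_i-v_i)-(v_i-p(i))^2\Big].\tag{1}$$
We bound the last sum for each $\sigma$, in two ways.

**The square-root bound.** Let $M=\lceil\sqrt n\rceil$. For each agent with $q_i>v_i$, round $v_i$ up to an element of $\{1/M,2/M,\dots,1\}$. Apply Lemma 1 to each group with a common rounded value. This gives
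$$\sum_i(q_i-v_i)^+\le M+n/M\le2\sqrt n+1,$$
so (1) is at most $4\sqrt n+2$.

**The cube-root bound.** Fix a cluster $C$ of size $N\ge2$ and prior $p$, and let $M=\lceil N^{1/3}/2\rceil$. We use a grid that is finer near zero:
$$G=\Big\{\frac{j}{2M^2}:|j|\le2M\Big\}\cup\Big\{\pm\frac4j:4\le j<4M\Big\},$$
where $j$ ranges over integers. It has $12M-7$ points, and its extreme points are $\pm1$. If $z$ lies between consecutive grid points at distance $\gamma$, then
$$2\gamma\le z^2+M^{-2}.\tag{2}$$
Indeed, inside $[-1/M,1/M]$ we have $2\gamma=M^{-2}$. Between $4/(j+1)$ and $4/j$, or their negatives, we have $2\gamma=\frac8{j(j+1)}\le\frac{16}{(j+1)^2}\le z^2$.

For $i\in C$, let $\beta_i$ be the least point of $p+G$ that is at least $v_i$. Applying Lemma 1 to each group with a common $\beta_i$ gives $\sum_{i\in C}(q_i-\beta_i)\le12M-7$. By (2), $2p(\beta_i-v_i)-(v_i-p)^2\le M^{-2}$. The contribution of $C$ to (1) is therefore at most
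$$24M-14+N/M^2\le16N^{1/3}+10\le24N^{1/3}.$$
Summing over clusters proves part (i). ∎

### A.2 Lower bound

All $o(1)$ terms below are uniform over clusters for fixed $\varepsilon$.

**The Ladder scheme.** The principal announces the number $h_k$ of high agents in every cluster. Call $\theta$ *typical* if $|h_k/n_k-p_k|\le n_k^{-1/3}$ for all $k$. By Hoeffding's inequality, $\theta$ is atypical with probability at most $2n\exp(-2n^{1/6})$. In that case she uses full revelation.

Otherwise she divides each cluster into sections. For cluster $k$, write $N=n_k$, $p=p_k$, $\tau=p(1-p)$ and $\rho=h_k/N$, and set
$$J=\lfloor(\tau N/16)^{1/3}\rfloor,\qquad s=2\lfloor N/(4J)\rfloor,\qquad\eta=(J+1)/s.$$
For $1\le j\le J$, section $j$ has size $s_j=s$ and contains $c_j=\lceil s\rho\rceil+j$ high agents. Section $0$ contains the other $s_0=N-Js\ge N/2$ agents, of whom $c_0=h_k-\sum_{j\ge1}c_j$ are high. All sizes are even.

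Let $\rho_j=c_j/s_j$. For $j\ge1$ we have $0<\rho_j-\rho\le\eta$. Since $\sum_js_j(\rho_j-\rho)=0$ and $s_0\ge Js$, also $0\le\rho-\rho_0\le\eta$. Moreover,
$$1/s_j\le\eta=(2+o(1))J^2/N\le(1/8+o(1))N^{-1/3}.$$
For large $n$, therefore,
$$\rho_j,\ \rho_j-1/s_j\in[p-2N^{-1/3},\,p+2N^{-1/3}]\subset[0,1].\tag{3}$$
In particular, the counts are feasible. The principal fills the sections uniformly at random subject to these counts, pairs uniformly within each section, and announces the sections and the matching.

**Stability.** Given the announcement, the sets of high agents in the sections are independent uniform subsets of the prescribed sizes. Agent $i$ in section $j$ believes that each other member of her section, including her partner, is high with probability
$$\frac{c_j-\theta_i}{s_j-1}\ge\rho_j-\frac1{s_j}.$$
To a member of any other section she assigns that section's share of high agents. Within a cluster, $\rho_j-1/s_j\ge\rho_{j'}$ whenever $j>j'$. By (3) and the disjointness of the intervals, the same inequality holds against every section of a cluster with a lower prior. Thus nobody prefers an agent in her own or a lower section, and the scheme is stable.

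**Value.** The expected number of mixed teams in section $j$ is
$$\frac{c_j(s_j-c_j)}{s_j-1}\ge(s_j+1)\rho_j(1-\rho_j).$$
The expected number in the cluster is therefore at least
$$N\rho(1-\rho)-\sum_js_j(\rho_j-\rho)^2+\sum_j\rho_j(1-\rho_j)\ \ge\ N\rho(1-\rho)-N\eta^2+(1-o(1))J\tau.$$
Now $N\eta^2=(4+o(1))J^4/N=(\frac14+o(1))J\tau$, and $\frac34\cdot16^{-1/3}>0.29$. For large $n$, the cluster thus yields at least
$$N\rho(1-\rho)+0.29\,\tau^{4/3}N^{1/3}.$$
The sum of these expressions over clusters is at most $n$ for every $\theta$, so atypical profiles cost $o(1)$ in expectation. Finally, $\mathbb E[N\rho(1-\rho)]=N\tau-\tau$, and $\tau=o(\tau^{4/3}N^{1/3})$. Part (ii) follows. ∎

## B Proof of Theorem 2

Let $L=\mathbb E[\ell]=n(1-p)$. Define the concave function $f(z)=z\ln(n/z)$, with $f(0)=0$, and put $R=\sum_{j=\ell+1}^n1/j$. The claimed value is $\min\{L,f(L)\}$. Comparing $R$ with an integral gives
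$$f(\ell)-1\le\ell R\le f(\ell).\tag{4}$$
Jensen's inequality, together with $\mathbb E[\ell\ln(\ell/L)]\le\mathbb E[\ell(\ell/L-1)]=p$, gives
$$f(L)-p\le\mathbb E[f(\ell)]\le f(L).\tag{5}$$

### B.1 Upper bound

Fix a stable private scheme. Since $m_{10}\le\ell$, it suffices to prove $\mathbb E[m_{10}]\le f(L)+O(1)$. Let $U_i$ be the set of agents $j\ne i$ whom $i$ does not prefer, and let $d_i$ be the number of high agents in $U_i$. Put $\lambda=\ell+1$.

**Lemma 2.** *With probability one, $\sum_{i:\theta_i=1}1/(\lambda+d_i)\le R$.*

*Proof.* Number the high agents so that $d_1\le\dots\le d_h$. By stability, every pair among the first $t$ contributes at least one to $d_1+\dots+d_t$. This gives Landau's inequalities $D_t:=\sum_{i\le t}(d_i-i+1)\ge0$.

The weights $\omega_i=1/((\lambda+i-1)(\lambda+d_i))$ are positive and nonincreasing. Setting $\omega_{h+1}=0$ and summing by parts,
$$R-\sum_{i=1}^h\frac1{\lambda+d_i}=\sum_{i=1}^h(d_i-i+1)\,\omega_i=\sum_{t=1}^hD_t(\omega_t-\omega_{t+1})\ge0.\qquad∎$$

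An agent need not know $\ell$ or $d_i$, so her incentives constrain them only in expectation. Let $y_i=1-x_i$. The set $U_i$ is $\mathcal F_i$-measurable, and each of its members is high with posterior probability at most $x_i$. Hence $\mathbb E[d_i\mid\mathcal F_i]\le x_i|U_i|$. Since $|U_i|\le\lambda+d_i$ always,
$$\mathbb E\big[\lambda-y_i(\lambda+d_i)\mid\mathcal F_i\big]\ge0.\tag{6}$$

Multiply (6) by the nonnegative $\mathcal F_i$-measurable variable $\theta_iy_i/L$, take expectations, and sum over $i$. Adding the result to $\mathbb E[m_{10}]=\mathbb E\sum_i\theta_iy_i$ yields
$$
\begin{aligned}
\mathbb E[m_{10}]&\le\mathbb E\sum_i\theta_i\,\frac{(L+\lambda)y_i-(\lambda+d_i)y_i^2}{L}\\
&\le\mathbb E\bigg[\frac{(L+\lambda)^2}{4L}\sum_{i:\theta_i=1}\frac1{\lambda+d_i}\bigg]\\
&\le\mathbb E[\ell R]+\mathbb E\bigg[\Big(1+\frac{(\lambda-L)^2}{4L}\Big)R\bigg].
\end{aligned}
$$
The second line maximizes a quadratic in $y_i$. The third uses Lemma 2 and the identity $(L+\lambda)^2=4L\lambda+(\lambda-L)^2$.

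By (4) and (5), the first term is at most $f(L)$. For the second, note that $\mathbb E[(\lambda-L)^2]=Lp+1$, and that $R\le\ln\frac2{1-p}$ when $\ell\ge L/2$. The event $\ell<L/2$ has exponentially small probability, and the integrand is polynomially bounded. So the second term is $O(1)$. ∎

### B.2 Lower bound

For $\ell\ge1$, put $x(r)=\frac{r-1}{r-1+\ell}$, so that $x(r)=\frac{2\alpha(r)}{1+\alpha(r)}$.

**Lemma 3.** *The Priority scheme is stable.*

*Proof.* The case $\ell=0$ is clear. Otherwise, consider a high agent $i$. She knows $h$, and from the length of her list she knows the number $r$ of high agents who were unmatched when her round began.

Condition on $h$ and on the event that some round starts with $r$ unmatched high agents. Let $\alpha'$ be the conditional probability that this round pairs two high agents. Then $\alpha'\ge\alpha(r)$, because running out of low agents only raises this probability.

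The prior and the scheme are invariant under relabeling agents. So $i$ is a high agent matched in this round with probability $(1+\alpha')/n$, and is such an agent with a high partner with probability $2\alpha'/n$. By invariance under relabelings that fix $i$, the names on her list and the name of her partner say nothing more about her partner's type. Therefore
$$x_i=\frac{2\alpha'}{1+\alpha'}\ge x(r).$$

Exactly $r-1+\ell$ agents other than $i$ are off her list, and exactly $r-1$ of them are high. Their posterior means thus average $x(r)$. Her partner is one of them and has mean at least $x(r)$. The others have equal means by symmetry, so these are at most $x(r)$. Hence $i$ prefers only agents on her list.

A low agent knows all types except her partner's, and so prefers only high agents. A blocking pair would therefore consist of two high agents, each matched in an earlier round than the other. ∎

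To count mixed teams, fix $\theta$ with $\ell\ge1$. Run the rounds with the probabilities $\alpha(r)$ as though the supply of low agents were unlimited, and let $b$ be the number of mixed teams formed. This process can be coupled to agree with the real one until the low agents run out, so $m_{10}=\min\{b,\ell\}$.

In the unlimited process, give weight $1-x(r)$ to each high agent matched in a round that starts at $r$. Let $Y$ be the total weight, and let $Z=b-Y$. Such a round changes $Z$ by $x(r)$ with probability $1-\alpha(r)$, and by $-2(1-x(r))$ otherwise. The mean change is $x(r)-\alpha(r)(2-x(r))=0$. Thus $Z$ is a sum of at most $n$ martingale differences bounded by $2$. By Azuma's inequality,
$$\mathbb E[Z\mid\theta]=0,\qquad\mathbb P(|Z|\ge t\mid\theta)\le2e^{-t^2/(8n)}.\tag{7}$$

Label the high agents $h,h-1,\dots,1$ in the order in which they are matched. Agent $j$ is matched in a round with $r\in\{j,j+1\}$, so her weight is at least $\ell/(\ell+j)$. Hence $Y\ge\ell R$, and (4) gives
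$$m_{10}\ge\min\{\ell,\ f(\ell)-1+Z\}.\tag{8}$$
This also holds when $\ell=0$, with $Z=0$. Both entries of the minimum are $O(n)$ in absolute value. We now combine (7) with Hoeffding's inequality for $\ell$.

*Case 1: $p>1-1/e$.* Here $f(L)-L$ is a positive constant times $n$. With probability $1-e^{-\Omega(n)}$, the minimum in (8) is $\ell$, and the matching is first-best. So $\mathbb E[m_{10}]\ge L-o(1)$.

*Case 2: $p<1-1/e$.* Here $L-f(L)$ is a positive constant times $n$. With probability $1-e^{-\Omega(n)}$, the minimum is the second entry. By (5) and (7), $\mathbb E[m_{10}]\ge f(L)-p-1-o(1)$.

*Case 3: $p=1-1/e$.* Here $f(L)=L$, and $|f'|$ is bounded on $[L/2,n]$ independently of $n$. Both entries in (8) differ from $L$ by $O(\sqrt n)$ in expected absolute value, so $\mathbb E[m_{10}]\ge L-O(\sqrt n)$. ∎

## C Proof of Theorem 3

If $h\le1$, reveal $\theta$ and post a uniformly random matching, which is stable. Otherwise define
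$$\kappa=\lfloor h/2\rfloor,\qquad g=\Big\lceil\max\Big\{\frac{\kappa(h-\kappa)}{n-\kappa},\ h-\frac n2\Big\}\Big\rceil,\qquad r=\kappa-g.$$
Both entries of the maximum are at most $\kappa$, so $r\ge0$.

**Seats.** Create $g$ teams with two high seats $A_s,A'_s$, for $1\le s\le g$. Create $2r$ teams with one high seat $B_t$ and one low seat, for $1\le t\le2r$. Call these $2\kappa$ high seats *active*.

There remain $n/2-2\kappa+g\ge h-2\kappa$ teams. All their seats are low, except for one inactive high seat when $h$ is odd. Assign agents uniformly at random to seats of their own type. Given $h$, this assignment is a uniformly random bijection between agents and seats.

**Signals.** Each active seat *lists* other active seats as follows.

- For $s<s'$, each seat in the cycle $A_s\to A_{s'}\to A'_s\to A'_{s'}\to A_s$ lists the next.
- For $t\le r$, seat $B_t$ lists every $A_s$ and is listed by every $A'_s$. For $t>r$, it lists every $A'_s$ and is listed by every $A_s$.
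- Seat $B_t$ lists $B_{t+1},\dots,B_{t+r-1}$, with indices taken modulo $2r$.

No two seats list each other, and every list has $g+r-1=\kappa-1$ members. An active seat and the seats it lists lie in $\kappa$ distinct teams, which include all $g$ all-high teams.

The matching is posted. An active agent is told $h$ and the unordered set of agents in the seats that her seat lists. Every other agent is told $\theta$.

**Stability.** Fix the information of an active agent $i$. For each active seat, exactly
$$(\kappa-1)!\,(n/2-\kappa)!\,2^{n/2-\kappa}$$
bijections place $i$ there and give her this information. Her seat is thus uniform among the $2\kappa$ active seats, and $x_i=g/\kappa$.

The partners of $i$ and of her listed agents number $\kappa$, and exactly $g$ of them are high. By symmetry, each partner of a listed agent is high with probability $(g-g/\kappa)/(\kappa-1)=g/\kappa$. The remaining $n-2\kappa$ agents, if there are any, include exactly $h-\kappa-g$ high ones. Each is therefore high with probability
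$$\frac{h-\kappa-g}{n-2\kappa}\le\frac g\kappa,$$
where the inequality is equivalent to $g(n-\kappa)\ge\kappa(h-\kappa)$.

Hence active agents prefer only agents on their lists, and all other agents prefer only high agents. A blocking pair would consist of two high agents, at least one of them active. She would list the other, who would then be active and would have to list her in return. This is impossible.

**Value.** Using $\kappa(h-\kappa)\le h^2/4$ and $n-\kappa\ge n-h/2$, we obtain
$$m_{10}=h-2g\ge n\,\psi(h/n)-2,\qquad\text{where }\psi(z)=(1-z)\min\Big\{1,\frac{2z}{2-z}\Big\}.$$
The bound $m_{10}\ge n\psi(h/n)-2$ is trivial for $h\le1$. Since $\psi$ is Lipschitz on $[0,1]$ and $\mathbb E|h-np|\le\sqrt n$, it follows that $\mathbb E[m_{10}]\ge n\psi(p)-O(\sqrt n)$. For $p\ge2/3$ we have $\psi(p)=1-p$, which is the first-best rate.

Finally, put $t=\ln\frac1{1-p}$, so that $\frac{2p}{2-p}=2\tanh(t/2)$. This function of $t\ge0$ is increasing and concave, and vanishes at zero. Therefore
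$$\min\{1,2\tanh(t/2)\}\ge2\tanh(1/2)\cdot\min\{1,t\},$$
and comparison with Theorem 2 gives the stated ratio. ∎
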